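# A Short Proof for the Backward Scheme of Interaction Energies with Riesz Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** The interaction energy of a Riesz kernel spreads a Dirac measure instantly. Altekrüger, Hertrich and Steidl (2023) determined every step of the corresponding Jordan–Kinderlehrer–Otto scheme and its limit for vanishing step size. We give a short, self-contained proof of their theorem for all dimensions and all exponents $r\in(0,2)$. The formula for the steps follows by completing a square, and the convergence follows by scaling and a Cesàro mean. The proof uses no radial symmetry, no quantile functions and no case distinction in $r$. We also give a direct proof of the companion result for the forward scheme.

## 1. Introduction

Wasserstein gradient flows are commonly constructed by the backward scheme of Jordan, Kinderlehrer and Otto (1998), the JKO scheme. Its convergence is well understood for functionals that are $\lambda$-convex along generalized geodesics (Ambrosio et al., 2005). This paper concerns the *interaction energy*

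$$
\mathcal F(\mu):=-\frac12\int_{\mathbb R^d}\int_{\mathbb R^d}\|x-y\|^r\,\mathrm d\mu(x)\,\mathrm d\mu(y),\qquad r\in(0,2),
\tag{1}
$$

of the Riesz kernel, which lacks this convexity for $d\ge2$ (Hertrich et al., 2024). Nevertheless, Altekrüger, Hertrich and Steidl (2023, Theorem 5.2) showed that the JKO scheme started at $\delta_0$ consists of dilations of a single measure and converges to a self-similar curve. This is the main theorem of their paper, which we cite as AHS, and it supplies the ground truth for their neural schemes.

**Contributions.** We reprove this theorem in full. The original proof (AHS, Appendix C) has three stages, which we replace as follows.

1. AHS prove that the steps are orthogonally invariant, embed the invariant measures isometrically into $L_2((0,1))$ by quantile functions, and compute the steps there (C.1–C.3, C.5). We integrate one quadratic identity against a transport plan.
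2. They show that the scalar recursion is well defined by separate arguments for $r<1$ and $r\ge1$ (C.4). We rewrite it as the inversion of an increasing function.
3. They obtain convergence from convexity bounds, Taylor estimates and harmonic sums, again in two cases (C.6, C.7 and the final proof). We scale out the step size and observe that the increments of the remaining sequence converge.

No result of AHS or of Hertrich et al. (2024) is used. In particular, we prove existence and uniqueness of the first step, which AHS quote from the latter paper. We also prove their Theorem 5.4 on the forward scheme from the definitions.

**Related Work.** The only earlier proof of the theorem known to us is that of AHS. We keep one of its ideas: the objective of a JKO step is written as the objective of one long step from $\delta_0$ plus a remainder. The difference is that we minimize the remainder directly over all measures.

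The resulting Lemma A.1 is not new. It is a case of the resolvent identity, which is classical in semigroup theory (Crandall & Liggett, 1971) and also holds in nonpositively curved spaces (Mayer, 1998). Wasserstein versions are due to Craig (2016, Theorem 2.3) and, without convexity, Craig (2017, Lemma 2.12). Scaling has also been applied to JKO schemes before. Matthes et al. (2009, Theorem 5.6) rescale minimizing movements of homogeneous functionals. Carlen & Craig (2013, Section 4) show that proximal maps of Rényi entropies shift the time parameter of Barenblatt densities.

The first step, its scaling law and the steepest descent directions for $r=1$ were determined by Hertrich et al. (2024). The Fourier argument that we use for uniqueness is standard for energy distances, see Székely & Rizzo (2013).

**Outline.** Section 2 recalls the two schemes, and Section 3 states the results. The proofs are given in Appendices A and B.

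## 2. Wasserstein Schemes

Let $\mathcal P_2(\mathbb R^d)$ be the set of Borel probability measures $\mu$ with $M(\mu):=\int\|x\|^2\,\mathrm d\mu(x)<\infty$. Writing $\Gamma(\mu,\nu)$ for the set of plans with marginals $\mu$ and $\nu$, the *Wasserstein distance* is given by

$$
W_2^2(\mu,\nu):=\inf_{\boldsymbol\pi\in\Gamma(\mu,\nu)}\int\|x-y\|^2\,\mathrm d\boldsymbol\pi(x,y).
$$

We denote the dilation of $\mu$ by $c\ge0$ by $S_c\mu:=(c\,\mathrm{Id})_\#\mu$. Then

$$
M(S_c\mu)=c^2M(\mu),\qquad \mathcal F(S_c\mu)=c^r\mathcal F(\mu),\qquad W_2(S_a\mu,S_b\mu)\le|a-b|\,M(\mu)^{1/2},
\tag{2}
$$

where the inequality comes from the plan $(a\,\mathrm{Id},b\,\mathrm{Id})_\#\mu$.

The **backward scheme** with step size $\tau>0$ chooses

$$
\mu_\tau^n\in\operatorname{prox}_{\tau\mathcal F}(\mu_\tau^{n-1}),\qquad
\operatorname{prox}_{\tau\mathcal F}(\mu):=\operatorname*{arg\,min}_{\nu\in\mathcal P_2(\mathbb R^d)}\Big\{\tfrac1{2\tau}W_2^2(\mu,\nu)+\mathcal F(\nu)\Big\},
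$$

and defines the curve $\gamma_\tau(t):=\mu_\tau^{\lceil t/\tau\rceil}$, $t\ge0$. Since $W_2^2(\delta_0,\nu)=M(\nu)$, the set $\operatorname{prox}_{t\mathcal F}(\delta_0)$ consists of the minimizers of

$$
\Phi_t(\nu):=\tfrac1{2t}M(\nu)+\mathcal F(\nu).
$$

The remaining notions are needed only for Theorem 3.3. A *velocity plan* at $\mu$ is a measure $\boldsymbol v\in\mathcal P_2(\mathbb R^d\times\mathbb R^d)$ with first marginal $\mu$. With the coordinate projections $\pi_1,\pi_2$, put $c\cdot\boldsymbol v:=(\pi_1,c\pi_2)_\#\boldsymbol v$ and

$$
\gamma_{\boldsymbol v}(h):=(\pi_1+h\pi_2)_\#\boldsymbol v,\qquad
\|\boldsymbol v\|^2:=\int\|y\|^2\,\mathrm d\boldsymbol v(x,y),\qquad
\mathrm D_{\boldsymbol v}\mathcal F(\mu):=\lim_{h\to0+}\frac{\mathcal F(\gamma_{\boldsymbol v}(h))-\mathcal F(\mu)}h.
$$

Following AHS, with $z^-:=\max(-z,0)$, the *steepest descent directions* at $\mu$ form the set

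$$
\nabla_-\mathcal F(\mu):=\Big\{\Big(\frac{\mathrm D_{\hat{\boldsymbol v}}\mathcal F(\mu)}{\|\hat{\boldsymbol v}\|^2}\Big)^-\cdot\hat{\boldsymbol v}\;:\;\hat{\boldsymbol v}\in\operatorname*{arg\,min}_{\|\boldsymbol v\|>0}\frac{\mathrm D_{\boldsymbol v}\mathcal F(\mu)}{\|\boldsymbol v\|}\Big\}.
\tag{3}
$$

The **forward scheme** sets $\mu_\tau^n:=\gamma_{\boldsymbol v}(\tau)$ with $\boldsymbol v\in\nabla_-\mathcal F(\mu_\tau^{n-1})$.

## 3. Flows for the Interaction Energy

Throughout, $d\ge1$, $r\in(0,2)$, and $\mathcal F$ is the energy (1). The theorems are stated in terms of the following measure.

**Proposition 3.1.** *The set $\operatorname{prox}_{\mathcal F}(\delta_0)$ has exactly one element, denoted by $\eta^*$.*

This is known from Hertrich et al. (2024), where $\eta^*$ is also given explicitly. We do not need its explicit form, and we prove the proposition in Appendix B. The main theorem is the following.

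**Theorem 3.2** (AHS, Theorem 5.2). *Let $\mu_\tau^0=\delta_0$.*

(i) *For every $\tau>0$, the steps of the backward scheme exist, are unique, and equal*

$$
\mu_\tau^n=\big(t_{\tau,n}^{\frac1{2-r}}\,\mathrm{Id}\big)_\#\eta^*.
$$

*Here $t_{\tau,0}=0$, and for $n\ge1$ the number $t_{\tau,n}$ is the only solution $t>0$ of*

$$
t_{\tau,n-1}^{\frac1{2-r}}\;t^{\frac{1-r}{2-r}}-t+\tau=0.
\tag{4}
$$

(ii) *As $\tau\to0$, the curves $\gamma_\tau$ converge in $W_2$, uniformly on bounded subsets of $[0,\infty)$, to*

$$
\gamma(t):=\big(((2-r)t)^{\frac1{2-r}}\,\mathrm{Id}\big)_\#\eta^*.
$$

*For $r=1$, these formulas read $t_{\tau,n}=n\tau$ and $\gamma(t)=(t\,\mathrm{Id})_\#\eta^*$.*

The proof explains equation (4). It says that $\mu_\tau^{n-1}$ lies at the fraction $1-\tau/t$ of the way from $\delta_0$ to $\operatorname{prox}_{t\mathcal F}(\delta_0)$. A step of size $\tau$ from there completes the long step of size $t$.

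For $r=1$, the forward scheme produces the same measures.

**Theorem 3.3** (AHS, Theorem 5.4). *Let $r=1$, $\tau>0$ and $\mu_\tau^0=\delta_0$. Then the steps of the forward scheme exist, are unique, and equal $\mu_\tau^n=(n\tau\,\mathrm{Id})_\#\eta^*$.*

## 4. Conclusions

The proof of Theorem 3.2 uses two properties of the interaction energy: it is homogeneous of degree $r$ under dilations, and $\Phi_1$ has a unique minimizer. Hence the theorem holds for every real-valued functional on $\mathcal P_2(\mathbb R^d)$ with these properties, whether or not it is orthogonally invariant.

## A. Proof of Theorems 3.2 and 3.3

Put $p:=2-r$ and $\sigma_t:=S_{t^{1/p}}\eta^*$. By (2), we have $\Phi_t(S_{t^{1/p}}\nu)=t^{r/p}\Phi_1(\nu)$ for all $\nu$ and $t>0$. Hence

$$
\sigma_t\text{ is the unique minimizer of }\Phi_t,\qquad t>0.
\tag{5}
$$

**Lemma A.1.** *Let $t>\tau>0$ and $\lambda:=1-\tau/t$. Then $\operatorname{prox}_{\tau\mathcal F}(S_\lambda\sigma_t)=\{\sigma_t\}$.*

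*Proof.* Expanding the squares shows that, for all $x,y\in\mathbb R^d$,

$$
\frac{\|x-y\|^2}{\tau}=\frac{\|y\|^2}{t}+\frac{\|x-\lambda y\|^2}{\lambda\tau}-\frac{\|x\|^2}{t-\tau}.
$$

Integrate this against $\boldsymbol\pi\in\Gamma(\mu,\nu)$ and take the infimum over $\boldsymbol\pi$. Since $(x,y)\mapsto(x,\lambda y)$ induces a bijection from $\Gamma(\mu,\nu)$ to $\Gamma(\mu,S_\lambda\nu)$, we obtain

$$
\frac{W_2^2(\mu,\nu)}{2\tau}+\mathcal F(\nu)=\Phi_t(\nu)+\frac{W_2^2(\mu,S_\lambda\nu)}{2\lambda\tau}-\frac{M(\mu)}{2(t-\tau)}.
$$

Now take $\mu=S_\lambda\sigma_t$. On the right, the first term is minimal exactly at $\nu=\sigma_t$ by (5). The second term is nonnegative and vanishes there, and the third does not depend on $\nu$. $\square$

**Proof of Theorem 3.2(i).** Multiplying (4) by $t^{1/p-1}$ gives the equivalent equation

$$
t_{\tau,n-1}^{1/p}=\Big(1-\frac\tau t\Big)\,t^{1/p}.
\tag{6}
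$$

The right-hand side is negative on $(0,\tau)$. On $[\tau,\infty)$, it increases continuously and strictly from $0$ to $\infty$. So there is exactly one positive solution $t_{\tau,n}$, with $t_{\tau,1}=\tau$ and $t_{\tau,n}>\tau$ for $n\ge2$.

By (5), the unique first step is $\mu_\tau^1=\sigma_\tau$. Let $n\ge2$, assume $\mu_\tau^{n-1}=\sigma_{t_{\tau,n-1}}$, and put $t:=t_{\tau,n}$. Then (6) gives $\mu_\tau^{n-1}=S_{1-\tau/t}\,\sigma_t$. By Lemma A.1, the unique next step is $\mu_\tau^n=\sigma_t$. $\square$

**Proof of Theorem 3.2(ii).** Let $u_n:=t_{1,n}$. Dividing (6) by $\tau^{1/p}$ shows inductively that $t_{\tau,n}=\tau u_n$. Moreover, for $n\ge1$,

$$
u_n\ge1\qquad\text{and}\qquad u_{n-1}=u_n(1-1/u_n)^p.
$$

Thus $(u_n)$ is increasing. A finite limit $u$ would satisfy $(1-1/u)^p=1$, which is impossible. So $u_n\to\infty$, and

$$
u_n-u_{n-1}=\frac{1-(1-1/u_n)^p}{1/u_n}\longrightarrow p,
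\tag{7}
$$

because this is a difference quotient of $x\mapsto x^p$ at $1$. Taking Cesàro means gives $u_n/n\to p$. Hence, for every $\varepsilon>0$, there is a constant $C_\varepsilon$ with $|u_{\lceil s\rceil}-ps|\le\varepsilon s+C_\varepsilon$ for all $s\ge0$. Setting $s=t/\tau$ and multiplying by $\tau$ yields

$$
|t_{\tau,\lceil t/\tau\rceil}-pt|\le\varepsilon t+\tau C_\varepsilon .
$$

Since $\varepsilon$ is arbitrary, $t_{\tau,\lceil t/\tau\rceil}\to pt$ uniformly on every interval $[0,T]$ as $\tau\to0$. The map $x\mapsto x^{1/p}$ is uniformly continuous on bounded subsets of $[0,\infty)$. By part (i) and (2), it follows that

$$
W_2(\gamma_\tau(t),\gamma(t))\le\big|t_{\tau,\lceil t/\tau\rceil}^{1/p}-(pt)^{1/p}\big|\,M(\eta^*)^{1/2}\longrightarrow0
$$

uniformly on $[0,T]$. $\square$

**Remark A.2** (Rate). The proof of AHS passes through a bound of order $\tau(1+\log n)$ for $|t_{\tau,n}-pn\tau|$. It is not part of the theorem, but it can also be read off from (7).

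For $x\in[0,1]$, the binomial series gives $(1-x)^p=1-px+\sum_{k\ge2}c_kx^k$. As $0<p<2$, all $c_k$ have the same sign, and setting $x=1$ shows that their sum is $p-1$. Therefore $u_n-u_{n-1}=p-\theta_n(p-1)/u_n$ with some $\theta_n\in[0,1]$. These increments lie between $1$ and $p$, so $u_n\ge n\min(1,p)$. Summation gives

$$
|t_{\tau,n}-pn\tau|\le\frac{|p-1|}{\min(1,p)}\,\tau\,(1+\log n),\qquad n\ge1.
$$

**Proof of Theorem 3.3.** Let $r=1$. All directional derivatives exist, because $h\mapsto\mathcal F(\gamma_{\boldsymbol v}(h))$ is finite and concave on $\mathbb R$.

Put $m:=M(\eta^*)^{1/2}$ and consider $\Phi_1(S_c\nu)=\frac{c^2}2M(\nu)+c\,\mathcal F(\nu)$. If $\nu$ is not a Dirac measure, this is negative for small $c>0$. So $\eta^*\ne\delta_0$ and $m>0$. For $\nu=\eta^*$, it is minimal at $c=1$, so $\mathcal F(\eta^*)=-m^2$.

For $a\ge0$, the velocity plan $\boldsymbol v_a:=(a\,\mathrm{Id},\mathrm{Id})_\#\eta^*$ at $\sigma_a=S_a\eta^*$ satisfies

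$$
\gamma_{\boldsymbol v_a}(h)=\sigma_{a+h}\quad(h\ge0),\qquad\|\boldsymbol v_a\|=m,\qquad\mathrm D_{\boldsymbol v_a}\mathcal F(\sigma_a)=-m^2.
$$

The theorem therefore follows by induction once we know that $\nabla_-\mathcal F(\sigma_a)=\{\boldsymbol v_a\}$. In (3), neither the minimized quotient nor the rescaled plan changes when a plan is multiplied by a positive number. Thus it suffices to show, for velocity plans $\boldsymbol v$ at $\sigma_a$ with $\|\boldsymbol v\|=m$, that

$$
\mathrm D_{\boldsymbol v}\mathcal F(\sigma_a)\ge-m^2,\quad\text{with equality only for }\boldsymbol v=\boldsymbol v_a.
$$

If $a=0$, then $\boldsymbol v=\delta_0\otimes\nu$ with $M(\nu)=M(\eta^*)$. Proposition 3.1 gives $\mathrm D_{\boldsymbol v}\mathcal F(\delta_0)=\mathcal F(\nu)\ge\mathcal F(\eta^*)=-m^2$, with equality only for $\nu=\eta^*$.

If $a>0$, then $\Phi_a(\gamma_{\boldsymbol v}(h))\ge\Phi_a(\sigma_a)$ by (5). Taking the right derivative at $h=0$ gives

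$$
\mathrm D_{\boldsymbol v}\mathcal F(\sigma_a)\ge-\int\Big\langle\frac xa,y\Big\rangle\,\mathrm d\boldsymbol v(x,y)=-m^2+\frac12\int\Big\|y-\frac xa\Big\|^2\,\mathrm d\boldsymbol v(x,y),
$$

where we used that both $\|x/a\|^2$ and $\|y\|^2$ have integral $m^2$. The last integral vanishes only for $\boldsymbol v=\boldsymbol v_a$. $\square$

## B. Proof of Proposition 3.1

*Existence.* We have $\Phi_1(\nu)=\int k\,\mathrm d(\nu\otimes\nu)$, where

$$
k(x,y):=\tfrac14(\|x\|^2+\|y\|^2)-\tfrac12\|x-y\|^r\ \ge\ \tfrac18(\|x\|^2+\|y\|^2)-C
$$

for some constant $C$, because $r<2$. Hence a minimizing sequence $(\nu_j)$ has bounded second moments. By Prokhorov's theorem, a subsequence converges weakly to a probability measure $\nu$, and along it $\nu_j\otimes\nu_j\to\nu\otimes\nu$ weakly. Since $k$ is continuous and bounded below, the portmanteau theorem gives $\int k\,\mathrm d(\nu\otimes\nu)\le\inf\Phi_1$. So $\nu$ lies in $\mathcal P_2(\mathbb R^d)$ and minimizes $\Phi_1$.

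*Uniqueness.* There is a constant $\kappa>0$ with

$$
\|z\|^r=\kappa\int_{\mathbb R^d}\frac{1-\cos\langle z,\xi\rangle}{\|\xi\|^{d+r}}\,\mathrm d\xi,\qquad z\in\mathbb R^d.
$$

Indeed, the integral is finite for $0<r<2$, positive for $z\ne0$, orthogonally invariant and homogeneous of degree $r$. Let $\hat\nu$ denote the characteristic function of $\nu$. By Tonelli's theorem,

$$
\mathcal F(\nu)=-\frac\kappa2\int_{\mathbb R^d}\frac{1-|\hat\nu(\xi)|^2}{\|\xi\|^{d+r}}\,\mathrm d\xi.
$$

As $M$ is linear in the measure, the parallelogram law yields

$$
\frac{\Phi_1(\mu)+\Phi_1(\nu)}2-\Phi_1\Big(\frac{\mu+\nu}2\Big)=\frac\kappa8\int_{\mathbb R^d}\frac{|\hat\mu(\xi)-\hat\nu(\xi)|^2}{\|\xi\|^{d+r}}\,\mathrm d\xi .
$$

If $\mu$ and $\nu$ both minimize $\Phi_1$, the left-hand side is at most zero. Then the continuous functions $\hat\mu$ and $\hat\nu$ agree, and so $\mu=\nu$. $\square$
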